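\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lc}{\leq_{\rm c}}
\newcommand{\ls}{\leq_{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{Finitely many comparisons decide the transform orders of exponential parallel systems only up to three components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For parallel systems with two independent exponential components, the ratio of the hazard rates decides the star transform order. We prove that for three components two explicit inequalities are necessary and sufficient. For four or more components, neither the star nor the convex transform order is decided by finitely many comparisons between a function of the rates of one system and a function of the rates of the other. This holds for arbitrary functions, and even when the two rate vectors are known to be ordered by majorization. For the convex transform order and three components finitely many comparisons suffice, but not in the form of a list of inequalities that must all hold.
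\end{abstract}

\section{Introduction}
The convex transform order of van Zwet~\cite{VZ} and the weaker star transform order express that one lifetime ages faster than another, whatever the units of time (see Shaked and Shanthikumar~\cite{SS}). Both are defined through quantile functions, which are seldom explicit for a system with several components. One therefore looks for criteria in terms of the parameters of the components. The usual criteria, majorization and its variants among them, compute finitely many numbers from each system and compare them.

For parallel systems with independent exponential components, Kochar and Xu~\cite{KX09} showed that the homogeneous system is the smallest in the convex transform order. They conjectured that this order holds whenever the vectors of hazard rates are ordered by majorization. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} disproved the conjecture for two components, proved that majorization does give the star transform order in that case, and asked what happens for larger systems. They later extended the non-comparability to systems of any size whose smallest rate is not repeated~\cite{AHO20}. The star transform order was also obtained by Kochar and Xu~\cite{KX11} for systems with two types of components, which covers the two-component case, and by Yu~\cite{Yu} between homogeneous and heterogeneous $k$-out-of-$n$ systems. Ding, Yang and Ling~\cite{DYL} give sufficient conditions in scale models. These results leave open whether the conjecture can be repaired, that is, whether some further conditions on the rates turn it into an exact criterion.

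This note determines the number of components for which such a repair is possible. For three components, Theorem~\ref{thm:star3} characterizes the star transform order by two indices: the ratio of the two smallest rates, and the ratio of the arithmetic to the geometric mean of the rates. For four or more components, Theorems~\ref{thm:star4} and~\ref{thm:convex4} show that neither order is decided by finitely many comparisons between a number computed from one system and a number computed from the other. The numbers may be arbitrary functions of the rates, the outcomes may be combined by any logical rule, and the criterion is only required to be correct under majorization. For the star transform order, Theorem~\ref{thm:analytic} also excludes finitely many analytic inequalities that mix the rates of the two systems. The convex transform order for three components is an intermediate case (Theorem~\ref{thm:convex3}). A finite criterion exists, although we do not obtain it explicitly, and it cannot be a conjunction of inequalities between the two systems.

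The lower bounds come from examples. Our main constructions show that, from four components on, each order reproduces the relation ``the point lies below the line'' for arbitrarily large planar configurations. A counting argument due to Basit et al.~\cite{BCSTT} then rules out a finite criterion.

\section{Preliminaries}
Let $\Lambda_n=\{\lambda\in\R^n:0<\lambda_1\leq\cdots\leq\lambda_n\}$. For $\lambda\in\Lambda_n$, let $X_\lambda$ be the maximum of independent exponential variables with hazard rates $\lambda_1,\ldots,\lambda_n$. Its distribution function is $F_\lambda(x)=\prod_i(1-e^{-\lambda_ix})$. The words increasing and decreasing are used in the weak sense.

\begin{definition}
Let $g=F_\theta^{-1}\circ F_\lambda$. We write $X_\lambda\lc X_\theta$ (convex transform order) if $g$ is convex, and $X_\lambda\ls X_\theta$ (star transform order) if $g(x)/x$ is increasing.
\end{definition}

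Neither relation changes when $\lambda$ or $\theta$ is multiplied by a positive constant. For vectors with increasing entries, we write $\lambda\prec\theta$ if $\sum_{i\leq k}\lambda_i\geq\sum_{i\leq k}\theta_i$ for every $k$, with equality for $k=n$ (see Marshall and Olkin~\cite{MO}). We then call $(\lambda,\theta)$ a \emph{majorized pair}.

\begin{definition}
\label{def:crit}
An order $\leq$ is \emph{decided by $k$ comparisons} on a set $\mathcal P\subset\Lambda_n^2$ if there are functions $\varphi_i,\psi_i:\Lambda_n\to\R$ and a set $\mathcal S\subset\{-,0,+\}^k$ such that, for $(\lambda,\theta)\in\mathcal P$,
$$
X_\lambda\leq X_\theta\iff\big({\rm sign}(\psi_i(\theta)-\varphi_i(\lambda))\big)_{i=1}^k\in\mathcal S.
$$
It is \emph{decided by $k$ inequalities} if one may take $\mathcal S=\{0,+\}^k$. When $\mathcal P$ is not mentioned, it is $\Lambda_n^2$.
\end{definition}

No regularity is required of $\varphi_i$ and $\psi_i$. In particular, any condition on $\lambda$ alone, or on $\theta$ alone, counts as one comparison.

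We will often use the functions $w(t)=t/(e^t-1)$ and $v(t)=t/(1-e^{-t})=t+w(t)$. Since $v(t)=\frac t2+\frac t2\coth\frac t2$, the function $v$ is convex and $\frac12\leq v'\leq1$ on $[0,\infty)$. Moreover,
\begin{equation}
\label{eq:vw}
tw'=w(1-v),\qquad tv'=v(1-w).
\end{equation}
Given $\lambda$, put
\begin{equation}
\label{eq:q}
\pi_i(x)=\frac{w(\lambda_ix)}{\sum_jw(\lambda_jx)},\qquad
q_i(x)=-\pi_i'(x)=\pi_i(x)\sum_j\pi_j(x)\,\frac{v(\lambda_ix)-v(\lambda_jx)}{x}.
\end{equation}
The next lemma is the criterion of Saunders and Moran~\cite{SM}, written for our family.

\begin{lemma}
\label{lem:SM}
Let $\lambda(s)$ be a path in $\Lambda_n$, continuous on $[0,1]$ and $C^1$ on $(0,1)$. Put $c_i=\frac{d}{ds}\log\lambda_i(s)$ and $Q_s=F_{\lambda(s)}^{-1}$. Then
\begin{equation}
\label{eq:SM}
\frac{\partial}{\partial s}\log Q_s(u)=-\sum_ic_i\pi_i(Q_s(u)).
\end{equation}
If $\sum_ic_iq_i(x)\geq0$ for all $x>0$ and $0<s<1$, then $X_{\lambda(0)}\ls X_{\lambda(1)}$.
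\end{lemma}
\begin{proof}
We have $\partial_s\log F_{\lambda(s)}(x)=\sum_ic_iw(\lambda_ix)$ and $x\,\partial_x\log F_{\lambda(s)}(x)=\sum_iw(\lambda_ix)$, which gives \eqref{eq:SM}. Under the last assumption the right side of \eqref{eq:SM} increases with $u$, hence so does $Q_1/Q_0$.
\end{proof}

A set or function is called \emph{definable} if it is described by a first-order formula over the reals that uses $+$, $\cdot$, $<$ and $\exp$. We need two consequences of Wilkie's theorem~\cite{W} (see van den Dries~\cite{vdD}, Chapters 3 and 7).

\begin{theorem}
\label{thm:omin}
If $E\subset\R\times\R^m$ is definable, the number of connected components of $\{r:(r,\theta)\in E\}$ is bounded independently of $\theta$. A definable real function on an interval is $C^1$ outside a finite set.
\end{theorem}

A \emph{configuration} is a finite set of points $p$ and a finite set of lines $\ell$ of positive slope in the plane, with no point on any of the lines. An order $\leq$ \emph{realizes} the configuration in $\Lambda_n$ if there are $\lambda^p,\theta^\ell\in\Lambda_n$ such that, for all $p$ and $\ell$,
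$$
\lambda^p\prec\theta^\ell,\qquad\mbox{and}\qquad X_{\lambda^p}\leq X_{\theta^\ell}\iff p\mbox{ lies below }\ell.
$$
The following lemma is a consequence of the bound of Basit et al.~\cite{BCSTT} on the number of edges of semilinear graphs. We include the short proof of the case we need.

\begin{lemma}
\label{lem:count}
An order that realizes every configuration in $\Lambda_n$ is not decided by finitely many comparisons on the majorized pairs.
\end{lemma}
\begin{proof}
Suppose that $k$ comparisons suffice. Take the points of $\{1,\ldots,N\}\times\{1,\ldots,2N^2\}$ and the lines with slope in $\{1,\ldots,N\}$ and intercept in $\{1,\ldots,N^2\}$. These $3N^3$ objects have $N^4$ incidences. A point is on a line exactly when it is below the line raised by $\frac12$ and not below the line lowered by $\frac12$. Realizing the configuration of the points and the shifted lines, we see that incidence is decided by $2k$ comparisons between a function of the point and a function of the line.

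In each comparison, replace the values by their ranks, equal values having equal ranks, and write the ranks with $b=\lceil\log_2(3N^3)\rceil$ binary digits. Define the type of a pair $(p,\ell)$ by listing, for each comparison, its sign and the longest common initial string of the two ranks. The pairs of a given type form a product set $P\times L$, and either all or none of them are incidences. In the first case $|P|=1$ or $|L|=1$, so there are at most $|P|+|L|$ such pairs. A given point or line occurs in at most $(b+1)^{2k}$ types, because the lengths of the strings then determine the type. Hence $N^4\leq3N^3(b+1)^{2k}$, which is false for large $N$.
\end{proof}

\section{Main results}
We first record the known results that are our point of departure.

\begin{theorem}
\label{thm:known}
Let $\lambda,\theta\in\Lambda_n$.
\begin{enumerate}
\item {\rm(\cite{KX09})} If $\lambda_1=\cdots=\lambda_n$, then $X_\lambda\lc X_\theta$.
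\item {\rm(\cite{KX11,AHO19})} If $n=2$ and $\lambda\prec\theta$, then $X_\lambda\ls X_\theta$.
\end{enumerate}
\end{theorem}

After rescaling, the second statement says that $\lambda_2/\lambda_1\leq\theta_2/\theta_1$ implies $X_\lambda\ls X_\theta$ when $n=2$. The first step of the next proof shows that this condition is also necessary. For three components one more index is needed.

\begin{theorem}
\label{thm:star3}
Let $\lambda,\theta\in\Lambda_3$. Then $X_\lambda\ls X_\theta$ if and only if
$$
\frac{\lambda_2}{\lambda_1}\leq\frac{\theta_2}{\theta_1}\qquad\mbox{and}\qquad
\frac{(\lambda_1+\lambda_2+\lambda_3)^3}{\lambda_1\lambda_2\lambda_3}\leq\frac{(\theta_1+\theta_2+\theta_3)^3}{\theta_1\theta_2\theta_3}.
$$
\end{theorem}
\begin{proof}
Denote the two indices by $\rho$ and $\sigma$, and let $g=F_\theta^{-1}\circ F_\lambda$.

\step{Step 1. Necessity.} Suppose that $g(x)/x$ increases. Rescale so that $\lambda_1=\theta_1$. Then $g(x)/x\to1$ at infinity, so $g(x)\leq x$ and $F_\lambda\leq F_\theta$. Cancelling the common factor and comparing the tails gives $\lambda_2\leq\theta_2$. Now rescale so that $\prod_i\lambda_i=\prod_i\theta_i=1$. Then $g(x)/x\to1$ at zero, so $F_\lambda\geq F_\theta$. As $F_\lambda(x)=x^3(1-\frac x2\sum_i\lambda_i+O(x^2))$, we get $\sum_i\lambda_i\leq\sum_i\theta_i$.

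\step{Step 2. If $\lambda_1<\lambda_2<\lambda_3$, then $R=-q_3/q_1$ is positive and decreasing.} By \eqref{eq:q}, $q_1<0<q_3$ on $[0,\infty)$, and $R=O(\pi_3/\pi_2)\to0$ at infinity. It is thus enough to show that $R'$ has no zero on $(0,\infty)$. A zero of $R'$ is a zero of the Wronskian of $1,\pi_1,\pi_3$, hence of the Wronskian of the three functions $w(\lambda_ix)$. With $D=t\,d/dt$, \eqref{eq:vw} gives
$$
Dw/w=1-v,\qquad D^2w/w=1-3v+v^2+vw.
$$
So the latter Wronskian vanishes only if the three points $(v,v^2+vw)$, taken at $t=\lambda_ix$, are collinear. This cannot happen, because
$$
\frac{d(v^2+vw)}{dv}=2v+w+\frac{w(1-v)}{1-w}=2t\coth\frac t2-\frac{t^2}{e^t-1-t}
$$
is strictly increasing in $t$, so $v^2+vw$ is a strictly convex function of $v$.

\step{Step 3. Sufficiency.} Write the rate vectors as $(1,\rho,r)$, with $1\leq\rho\leq r$. The index $\sigma$ increases strictly to infinity with $r$, and its smallest value $(1+2\rho)^3/\rho^2$ increases strictly with $\rho$. We may therefore go from $\lambda$ to $\theta$ in two stages, either of which may be void. First increase $r$ until $\sigma=\sigma(\theta)$. Then increase $\rho$ to $\rho(\theta)$, adjusting $r$ to keep $\sigma$ fixed. In the first stage $c_1=c_2=0\leq c_3$ and $q_3\geq0$, so Lemma~\ref{lem:SM} applies.

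In the interior of the second stage the three rates are distinct and the path is smooth. Rescale it so that the sum of the rates, and hence also their product, is constant. Then $\sum_ic_i=\sum_ic_i\lambda_i=0$ and $c_2>c_1$. Since $q_i(0)=\frac16(\lambda_i-\frac13\sum_j\lambda_j)$, the function $\sum_ic_iq_i$ vanishes at $0$. Using also $\sum_iq_i=0$, we obtain
$$
\sum_ic_iq_i=-q_1\big(c_2-c_1-(c_2-c_3)R\big)=-q_1\,(c_2-c_1)\Big(1-\frac{R}{R(0)}\Big)\geq0,
$$
and Lemma~\ref{lem:SM} applies again.
\end{proof}

For a majorized pair the second inequality holds automatically, since the product of the entries is Schur-concave, and the first one decides alone. For instance, $(3,5,6)\prec(2,4,8)\prec(2,3,9)$, and the first system is smaller than the second in the star transform order but is not comparable with the third.

We now turn to $n\geq4$. Fix $\mu=(1,\mu_2,\mu_3,\mu_4,\ldots,\mu_4)\in\Lambda_n$ with $1<\mu_2<\mu_3<\mu_4$. Let $m_2=m_3=1$ and $m_4=n-3$ be the multiplicities, and put $k_i=m_i\mu_i(\mu_i-1)$ and $\omega_i=1+\mu_4-\mu_i$. For $z=(z_2,z_3,z_4)\in\R^3$ and large $T$, let $\lambda^T(z)$ be obtained from $\mu$ by replacing every entry equal to $\mu_i$ by
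$$
\mu_i\exp\big(z_ie^{-\omega_iT}/k_i\big),\qquad i=2,3,4.
$$
Let $\hat\lambda^T(z)$ be the multiple of $\lambda^T(z)$ that has the same sum as $\mu$.

\begin{lemma}
\label{lem:model}
Let $d=z'-z$ satisfy $d_2,d_4>0$, and put $P_d(\xi)=\sum_{i=2}^4d_ie^{-\mu_i\xi}$. For all large $T$ we have $\hat\lambda^T(z)\prec\hat\lambda^T(z')$. If $P_d>0$ on $\R$, then $X_{\lambda^T(z)}\ls X_{\lambda^T(z')}$ for all large $T$. If $P_d$ takes a negative value, this relation fails for all large $T$.
\end{lemma}
\begin{proof}
Use the path $\lambda(s)=\lambda^T(z+sd)$. Along it $\lambda_i=\mu_i+O(e^{-T})$, $c_1=0$ and $c_i=d_ie^{-\omega_iT}/k_i$ for $i=2,3,4$. In particular $c_2,c_3=o(c_4)$. For $k<n$, the ratio $\sum_{i\leq k}\lambda_i/\sum_{i\leq n}\lambda_i$ has a strictly negative derivative at $\mu$ with respect to the common value of the last $n-3$ rates. These ratios therefore decrease along the path, which proves the majorization.

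We study the sign of $J=\sum_{i=2}^4m_ic_iq_i$. All estimates are uniform in $s$.

\step{Case 1. $x\leq T/2$.} By \eqref{eq:q} and $\pi_1\geq1/n$, we have $q_4\geq\pi_4(\lambda_4-1)/(2n)$. As $w(t)=v(t)e^{-t}$ and $v$ increases, $|q_i|\leq\lambda_4\pi_i\leq\lambda_4e^{(\lambda_4-\lambda_i)x}\pi_4$. Thus $|c_iq_i|/(c_4q_4)=O(e^{-(\mu_4-\mu_i)T/2})$ for $i=2,3$, and $J(x)>0$ for large $T$.

\step{Case 2. $x=T+\xi\geq T/2$.} Uniformly in this range, $\pi_1\to1$ and $q_i=\lambda_i(\lambda_i-1)e^{-(\lambda_i-1)x}(1+o(1))$ as $T\to\infty$. Since $(\lambda_i-\mu_i)T\to0$,
\begin{equation}
\label{eq:J}
J(x)=e^{x-(1+\mu_4)T}\sum_{i=2}^4d_ie^{-\lambda_i\xi}(1+o(1)).
\end{equation}
Outside a bounded interval of values of $\xi$, independent of large $T$, one of the two positive outer terms exceeds the modulus of the middle term. On bounded intervals the sum converges uniformly to $P_d$.

\smallskip
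If $P_d>0$, it follows that $J>0$ everywhere, and Lemma~\ref{lem:SM} gives the order. If $P_d(\xi)<0$, choose $u$ with $Q_0(u)=T+\xi$. The right side of \eqref{eq:SM} is $O(e^{-T})$, so $Q_s(u)=T+\xi+o(1)$. By \eqref{eq:SM} and \eqref{eq:J},
$$
\frac{d}{du}\log\frac{Q_1(u)}{Q_0(u)}=\int_0^1J(Q_s(u))\,Q_s'(u)\,ds<0
$$
for large $T$, so the order fails.
\end{proof}

\begin{theorem}
\label{thm:star4}
Let $n\geq4$. The star transform order realizes every configuration in $\Lambda_n$. Hence it is not decided by finitely many comparisons, even on the majorized pairs.
\end{theorem}
\begin{proof}
Take $\mu_i=i$ for $i=2,3,4$. To a point $p=(p_1,p_2)$ assign $z^p=(p_2,-p_1,0)$. To a line $\ell$ with slope $\alpha>0$ and intercept $\beta$ assign $z^\ell=(\beta+K\alpha^2,-2K\alpha,K)$. For $d=z^\ell-z^p$ and $y=e^{-\xi}$,
$$
y^{-2}P_d(\xi)=\beta-p_2+p_1y+K(y-\alpha)^2.
$$
For large $K$ we have $d_2,d_4>0$, and the minimum of this expression over $y>0$ is $\alpha p_1+\beta-p_2-p_1^2/(4K)$. Fix $K$ so large that, for all the finitely many pairs, the minimum is positive when $p$ is below $\ell$ and negative when $p$ is above $\ell$. By Lemma~\ref{lem:model}, the vectors $\hat\lambda^T(z^p)$ and $\hat\lambda^T(z^\ell)$ realize the configuration for large $T$. Lemma~\ref{lem:count} gives the last assertion.
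\end{proof}

Definition~\ref{def:crit} does not cover inequalities that mix the two rate vectors, such as general polynomial ones. The same family of examples excludes these as well.

\begin{theorem}
\label{thm:analytic}
Let $n\geq4$. There are no real analytic functions $f_1,\ldots,f_k$ on $(0,\infty)^{2n}$ whose signs at $(\lambda,\theta)$ determine, for every majorized pair, whether $X_\lambda\ls X_\theta$.
\end{theorem}
\begin{proof}
Take $(\mu_2,\mu_3,\mu_4)=(4-\sqrt3,4-\sqrt2,4)$. Then $(\omega_2,\omega_3,\omega_4)=(1+\sqrt3,1+\sqrt2,1)$, and these numbers are linearly independent over $\mathbb Q$. For large $T$, each $f_j(\mu,\hat\lambda^T(z))$ is given by a fixed convergent power series in the three variables $z_ie^{-\omega_iT}$. If no $z_i$ vanishes, distinct monomials decay at distinct exponential rates in $T$, so the series is either identically zero or dominated by a single monomial. Its sign for large $T$ thus depends only on the signs of the $z_i$. In particular, $z=(1,-1,1)$ and $z=(1,-3,1)$ give the same signs for all $f_j$. However, $P_{(1,-1,1)}>0$ on $\R$ and $P_{(1,-3,1)}(0)<0$. By Lemma~\ref{lem:model}, both pairs $(\mu,\hat\lambda^T(z))$ are majorized and only the first is ordered.
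\end{proof}

For the convex transform order we use nearly homogeneous systems. For $a\in\R^m$ define
$$
Z_a(t)=\sum_ie^{-a_it},\qquad V_a(t)=(\log Z_a)''(t),\qquad t\geq0.
$$
Thus $V_a(t)$ is the variance of the $a_i$ under the weights $e^{-a_it}/Z_a(t)$. Let $\delta(a)$ be the difference between the two smallest distinct entries of $a$, with $\delta(a)=\infty$ if $a$ is constant. If $a$ is not constant, then $e^{\delta(a)t}V_a(t)$ has a finite positive limit at infinity. Also $|(\log V_a)'|\leq\max a-\min a$, because $-V_a'$ is the third central moment. We write
$$
a\lhd b\quad\mbox{if}\quad V_a<V_b\mbox{ on }[0,\infty)\quad\mbox{and}\quad\delta(a)>\delta(b).
$$
Adding a constant to all entries of $a$ changes neither $V_a$ nor $\delta(a)$. The relation $\lhd$ is also preserved when $a$ and $b$ are multiplied by the same positive number. We denote by $1+\eps a$ the vector with entries $1+\eps a_i$.

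\begin{lemma}
\label{lem:transfer}
Let $a,b\in\R^n$ be nonconstant, with increasing entries. If $a\lhd b$, then $X_{1+\eps a}\lc X_{1+\eps b}$ for all small $\eps>0$. If $V_a(t)>V_b(t)$ for some $t>0$, this relation fails for all small $\eps>0$.
\end{lemma}
\begin{proof}
Define $y=y_\lambda(x)$ by $(1-e^{-y})^n=F_\lambda(x)$, let $x_\lambda$ be the inverse function, and put $\Gamma_\lambda=(\log x_\lambda')'$. Then $\Gamma_\lambda(y(x))=-y''(x)/y'(x)^2$, and $\Gamma_\lambda$ does not change when $\lambda$ is rescaled. Since $F_\theta^{-1}\circ F_\lambda=x_\theta\circ x_\lambda^{-1}$, we have $X_\lambda\lc X_\theta$ if and only if $\Gamma_\lambda\leq\Gamma_\theta$.

Let $\kappa(x)=\frac12(xv(x))''=1+\frac12(xw(x))''$. Note that $\kappa=v'+\frac12xv''\geq\frac12$, and that $\kappa-1$ and $\kappa'$ are $O((1+x^2)e^{-x})$. We first show that, if $a_1=0$, then
\begin{equation}
\label{eq:Gamma}
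\Gamma_{1+\eps a}(y)=\eps^2\kappa(y)V_a(\eps y)(1+O(\eps))\qquad\mbox{uniformly in }y>0.
\end{equation}
We have $y(x)=x+\Psi(e^{-x},\eps x)$, where
$$
\Psi(\zeta,t)=-\log\frac{1-\prod_i(1-\zeta e^{-a_it})^{1/n}}{\zeta},\qquad\Psi(0,t)=-\log\frac{Z_a(t)}{n}.
$$
Writing $\bar a$ for the mean of the $a_i$, Taylor's formula gives, for fixed $\zeta\in[0,1)$,
\begin{equation}
\label{eq:Psi}
\Psi(\zeta,t)=\bar at-\frac{V_a(0)}{2(1-\zeta)}\,t^2+O(t^3).
\end{equation}

\step{Case 1. $x\geq1$.} The function $\Psi$ is analytic in the variables $\zeta$ and $u_i=e^{-a_it}$ near the compact set $\{0\leq\zeta\leq\frac12,\ u\in[0,1]^n,\ u_1=1\}$. Hence $\Psi$ and each of its partial derivatives in $(\zeta,t)$ are bounded on $[0,\frac12]\times[0,\infty)$. By \eqref{eq:Psi} and Taylor's formula with integral remainder,
$$
\Psi(\zeta,t)=\Psi(0,t)-\frac{V_a(0)\,\zeta}{2(1-\zeta)}\,t^2+\zeta t^3E(\zeta,t),
$$
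where $E$ and each of its partial derivatives are bounded on the same set. Substituting $(\zeta,t)=(e^{-x},\eps x)$ and differentiating twice,
$$
-y''(x)=\eps^2\big(V_a(\eps x)+V_a(0)(\kappa(x)-1)+O(\eps x^3e^{-x})\big).
$$
As $V_a(0)-V_a(\eps x)=O(\eps x)$, this yields the first of the estimates
\begin{equation}
\label{eq:y}
\begin{gathered}
-y''(x)=\eps^2\big(\kappa(x)V_a(\eps x)+O(\eps e^{-x/2})\big),\\
y'(x)=1+O(\eps),\qquad y(x)-x=O(\min(\eps x,1)).
\end{gathered}
\end{equation}
The other two follow from the bounds on $\Psi$ and its derivatives, together with $\Psi(\zeta,0)=0$.

\step{Case 2. $0<x\leq1$.} Since $1-e^{-y}=x\prod_i(\lambda_i/v(\lambda_ix))^{1/n}$, the function $y$ is analytic in $(x,\eps)$ near $[0,1]\times\{0\}$. By \eqref{eq:Psi}, it equals $x+\eps\bar ax-\frac12\eps^2V_a(0)xv(x)$ plus $\eps^3$ times an analytic function. So \eqref{eq:y} holds here too.

\smallskip
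For small $\eps$ we have $V_a(\eps x)\geq V_a(0)e^{-x/2}$, so the first error in \eqref{eq:y} is a relative error $O(\eps)$. By the last estimate in \eqref{eq:y} and the bounds on $\kappa'$ and $(\log V_a)'$, replacing $x$ by $y(x)$ in $\kappa(x)V_a(\eps x)$ also costs a factor $1+O(\eps)$. This proves \eqref{eq:Gamma}.

For general $a$, the vector $1+\eps a$ is proportional to $1+\eps_a(a-a_1)$, with $\eps_a=\eps/(1+\eps a_1)$. Therefore, with $t=\eps_ay$ and $r=\eps_b/\eps_a\to1$,
$$
\frac{\Gamma_{1+\eps b}(y)}{\Gamma_{1+\eps a}(y)}=(1+O(\eps))\,\frac{V_b(rt)}{V_a(t)}.
$$
The right side converges to $V_b(t)/V_a(t)$ uniformly for bounded $t$. If $\delta(a)>\delta(b)$, it also tends to infinity with $t$, uniformly for small $\eps$. Both assertions follow.
\end{proof}

The next lemma allows us to add a component to both systems.

\begin{lemma}
\label{lem:extend}
Let $a,b\in\R^m$, $m\geq2$, have zero sum. If $a\lhd b$, then $(a,L)\lhd(b,L)$ for all large $L$. If $V_a(t)>V_b(t)$ for some $t>0$, then $V_{(a,L)}(t)>V_{(b,L)}(t)$ for all large $L$.
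\end{lemma}
\begin{proof}
Let $S(u)=\log(1+e^u)$ and $u_a(t)=\log Z_a(t)+Lt$. Then $u_a\geq\log2+Lt$ and $L\leq u_a'\leq L+C$, with $C=\max_i|a_i|$. Since $\log Z_{(a,L)}=S(u_a)-Lt$,
\begin{equation}
\label{eq:add}
V_{(a,L)}=S'(u_a)V_a+S''(u_a)(u_a')^2.
\end{equation}
For fixed $t>0$ this tends to $V_a(t)$ as $L\to\infty$, uniformly for bounded $a$. This proves the second assertion.

Suppose that $a\lhd b$. The function $\Delta=u_b-u_a$ does not depend on $L$, and satisfies $\Delta(0)=\Delta'(0)=0$ and $\Delta''=V_b-V_a>0$. So $u_b\geq u_a$ and $u_b'\geq u_a'$. Now $S'$ is increasing, $S''(u)\leq e^{-u}S'(u)$, and $(\log S'')'\geq-1$, which gives $S''(u_b)\geq(1-\Delta)S''(u_a)$. Hence
$$
V_{(b,L)}-V_{(a,L)}\geq S'(u_a)\Big(\Delta''-\tfrac12(L+C)^2e^{-Lt}\Delta\Big).
$$
On some interval $[0,t_0]$ we have $\Delta\leq t^2\Delta''$, while $(L+C)^2t^2e^{-Lt}\leq4e^{-2}(1+C/L)^2<1$ for large $L$. On $[t_0,\infty)$ we have $\Delta=O(t)$, and $e^{\delta(b)t}\Delta''$ is bounded away from zero. So the bracket is positive everywhere for large $L$. The inequality $\delta(a,L)>\delta(b,L)$ is immediate for large $L$.
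\end{proof}

\begin{theorem}
\label{thm:convex3}
\leavevmode
\begin{enumerate}
\item For $n=2$ and $n=3$, the convex transform order is decided by finitely many comparisons.
\item For every $N$ there are $\lambda^l,\theta^{ij}\in\Lambda_3$, where $1\leq l\leq N$ and $1\leq i<j\leq N$, such that $\lambda^l\prec\theta^{ij}$ whenever $l\leq j$, and
$$
X_{\lambda^l}\lc X_{\theta^{ij}}\iff l\in\{i,j\}.
$$
\item For $n=3$, the convex transform order is not decided by finitely many inequalities, even on the majorized pairs.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part 1.} If $\lambda_1<\lambda_2$, we use the tail argument of \cite{AHO20}. Rescale so that $\lambda_1=\theta_1=1$, and let $m$ be the multiplicity of $\theta_1$. Then $F_\theta^{-1}(F_\lambda(x))-x$ vanishes at $0$ and tends to $\log m\geq0$ at infinity. If this function is convex, it is decreasing and hence identically zero. Then $F_\lambda=F_\theta$, and comparing tails and cancelling factors one at a time gives $\lambda=\theta$. So in this case the order holds exactly when $\lambda_i/\lambda_1=\theta_i/\theta_1$ for all $i$.

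If $\lambda_1=\lambda_2$ and $n=2$, the order holds by Theorem~\ref{thm:known}. For $n=3$, note that the set $\{(r,\theta):r\geq1,\ X_{(1,1,r)}\lc X_\theta\}$ is definable. By Theorem~\ref{thm:omin}, for each $\theta$ the admissible $r$ form a bounded number of intervals, possibly degenerate. It suffices to compare $\lambda_3/\lambda_1$ with their endpoints, which are functions of $\theta$. The number of intervals, and which endpoints are finite or included, are given by finitely many conditions on $\theta$ alone.

\step{Part 2.} Let $\beta=0.48$, let $L$ be large, and put
$$
a^l=(0,0,L^l),\qquad b^{ij}=(-\beta L^i,\beta L^i,L^j).
$$
We compare these vectors in four cases, rescaling them when convenient.

\step{Case 1. $l=j$.} Since $(0,0)\lhd(-\beta,\beta)$, Lemma~\ref{lem:extend} gives $a^j\lhd b^{ij}$.

\step{Case 2. $l=i$.} Using $\cosh(s+s')\geq\cosh s\cosh s'$ for $s,s'\geq0$, and $\frac29<\beta^2<\frac14$,
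$$
V_{(0,0,1)}(t)=\frac{1}{4\cosh^2\frac{t+\log2}{2}}\leq\frac{2}{9\cosh^2\frac t2}<\frac{\beta^2}{\cosh^2\beta t}=V_{(-\beta,\beta)}(t).
$$
For $a=(-\beta,\beta)$ and $L'\geq1$, \eqref{eq:add} gives $V_{(a,L')}-V_a=(1-S'(u_a))\big(S'(u_a)(u_a')^2-V_a\big)\geq0$, because $S'(u_a)\geq\frac23$, $u_a'\geq1$ and $V_a\leq\frac14$. As $2\beta<1$, we obtain $a^i\lhd b^{ij}$.

\step{Case 3. $i<l<j$.} Divide both vectors by $L^l$. The first becomes $(0,0,1)$, while for the second $V(1)\to0$ as $L\to\infty$, by \eqref{eq:add}. So $V_{a^l}>V_{b^{ij}}$ at some $t>0$.

\step{Case 4. $l<i$ or $l>j$.} If $l<i$, then $\delta(a^l)<\delta(b^{ij})$, so $V_{a^l}>V_{b^{ij}}$ for large $t$. If $l>j$, the same inequality holds near $0$, since $V_{a^l}(0)=\frac29L^{2l}$ and $V_{b^{ij}}(0)\leq L^{2j}$.

\smallskip
Now subtract from each vector its mean. Then $a^l\prec a^j\prec b^{ij}$ for $l\leq j$. By Lemma~\ref{lem:transfer}, we may take $\lambda^l=1+\eps a^l$ and $\theta^{ij}=1+\eps b^{ij}$ with $\eps$ small.

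\step{Part 3.} The argument is the classical one for the dimension of the inclusion order between vertices and edges, which goes back to Dushnik and Miller~\cite{DM}. Suppose that the inequalities $\varphi_m(\lambda)\leq\psi_m(\theta)$, $m=1,\ldots,k$, decide the order on the majorized pairs, and take $N=2^{2^k}+1$ in Part 2. Any sequence of $s^2+1$ real numbers has a monotone subsequence of length $s+1$ (Erd\H{o}s and Szekeres~\cite{ES}). Applying this $k$ times, we find $i<l<j$ along which every $\varphi_m$ is monotone. Then, for each $m$,
$$
\varphi_m(\lambda^l)\leq\max\big(\varphi_m(\lambda^i),\varphi_m(\lambda^j)\big)\leq\psi_m(\theta^{ij}).
$$
This gives $X_{\lambda^l}\lc X_{\theta^{ij}}$, a contradiction.
\end{proof}

Part 1 works because, up to scale, a three-component system with a repeated smallest rate has only one parameter. With four components it has two, and this is enough to encode the points of the plane.

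\begin{theorem}
\label{thm:convex4}
Let $n\geq4$. The convex transform order realizes every configuration in $\Lambda_n$, with all rates arbitrarily close to $1$. Hence it is not decided by finitely many comparisons, even on the majorized pairs.
\end{theorem}
\begin{proof}
For $z\in\R^2$ and small $\eta>0$, put
$$
a(z)=(0,\,0,\,2+\eta z_1,\,3+\eta z_2),\qquad b(z)=(-\sqrt\eta,\,\sqrt\eta,\,2+\eta z_1,\,3+\eta z_2).
$$
Let $Z(t)=2+e^{-2t}+e^{-3t}$ and
$$
A=\Big(\frac{t^2}{Z}\Big)'',\qquad B=(B_1,B_2)=\Big(\Big(\frac{te^{-2t}}{Z}\Big)'',\Big(\frac{te^{-3t}}{Z}\Big)''\Big).
$$
Since $Z'\leq0$, we have $ZA\geq2-t^2Z''/Z\geq2-4e^{-2}>0$. At infinity $A\to1$ and $B\to0$. Define $\gamma=B/A$ and $h(z)=\sup_{t\geq0}z\cdot\gamma(t)$.

\step{Step 1. Reduction to $h$.} For $s\geq0$ write
$$
\log Z_{(-\sqrt s,\sqrt s,\alpha_1,\alpha_2)}(t)=\log\big(2\cosh(t\sqrt s)\big)+\log\Big(1+\frac{e^{-\alpha_1t}+e^{-\alpha_2t}}{2\cosh(t\sqrt s)}\Big).
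$$
This is smooth in $(s,\alpha_1,\alpha_2,t)$. Each partial derivative of the last term is $O(e^{-t})$, uniformly for $(s,\alpha_1,\alpha_2)$ near $(0,2,3)$. It follows that, for fixed $z$ and $z'$, the quotient $(V_{b(z')}-V_{a(z)})/\eta$ converges to $A-(z'-z)\cdot B$ as $\eta\to0$, uniformly for bounded $t$. It also follows that the quotient is at least $\cosh^{-2}(t\sqrt\eta)-Ce^{-t}$, which is positive beyond a point independent of small $\eta$. Consequently, for small $\eta$,
\begin{equation}
\label{eq:h}
\begin{aligned}
h(z'-z)<1&\ \Longrightarrow\ a(z)\lhd b(z'),\\
h(z'-z)>1&\ \Longrightarrow\ V_{a(z)}(t)>V_{b(z')}(t)\mbox{ for some }t>0.
\end{aligned}
\end{equation}

\step{Step 2. $\gamma'(t)\ne0$ for $t>0$.} Writing $W$ for the Wronskian,
$$
A^2W(\gamma_1,\gamma_2)=W(B_1,B_2)=W\Big(1,t,\frac{te^{-2t}}{Z},\frac{te^{-3t}}{Z}\Big)=\Big(\frac tZ\Big)^4W\Big(\frac Zt,1,e^{-2t},e^{-3t}\Big).
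$$
The last Wronskian vanishes only where $\partial_t(\partial_t+2)(\partial_t+3)(Z/t)$ does. We have $Z/t=\int_0^\infty M(y)e^{-yt}dy$, where $M$ equals $2$, $3$ and $4$ on $(0,2)$, $(2,3)$ and $(3,\infty)$, respectively. Hence
$$
-\partial_t(\partial_t+2)(\partial_t+3)\frac Zt=\int_0^\infty M(y)\,y(y-2)(y-3)\,e^{-yt}\,dy.
$$
The cubic is negative only on $(2,3)$, and its integrals over $(0,2)$ and $(2,3)$ are $\frac83$ and $-\frac5{12}$. The right side is therefore at least $(\frac{16}3-\frac54)e^{-2t}>0$.

\step{Step 3. The level set $\{h=1\}$ has a curved arc.} Let $\mathcal C=\{z:0<z_1<z_2\}$ and take $z\in\mathcal C$. Since $B(0)=(-\frac38,-\frac78)$, we have $z\cdot\gamma(0)<0$. On the other hand, $z\cdot B$ is the second derivative of a function that is positive on $(0,\infty)$ and vanishes at $0$ and at infinity, so it takes positive values. Thus $h(z)>0$, and the supremum is attained at some $t>0$.

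The function $h$ is definable and positively homogeneous. By Theorem~\ref{thm:omin}, it is $C^1$ on a nonempty open convex cone $\mathcal C'\subset\mathcal C$, where $z\cdot\nabla h(z)=h(z)>0$. We claim that the direction of $\nabla h$ is not constant on $\mathcal C'$. Otherwise $h$ would be a function of a single linear form and, by homogeneity, linear on $\mathcal C'$. Fix $z\in\mathcal C'$ and a maximizer $t>0$ for it. The linear function $z'\mapsto h(z')-z'\cdot\gamma(t)$ is nonnegative on $\mathcal C'$ and vanishes at $z$, so it vanishes identically. Then $t$ is a maximizer for every $z'\in\mathcal C'$, and $z'\cdot\gamma'(t)=0$ for all these $z'$. This contradicts Step 2.

By continuity and homogeneity, the directions of $\nabla h$ at the points of $\mathcal C'\cap\{h=1\}$ cover an arc of positive length.

\step{Step 4. The realization.} Let a configuration be given. For a line $\ell$ with slope $\alpha$ and intercept $\beta$, put $\nu_\ell=(-\alpha,1)$ and $o_\ell=(0,\beta)$, so that $p$ is below $\ell$ exactly when $\nu_\ell\cdot(p-o_\ell)<0$. The finitely many vectors $\nu_\ell$ lie in an open half-plane, so some invertible matrix $U$ sends all their directions into the arc of Step 3. Thus there are $e_\ell\in\mathcal C'$ and $r_\ell>0$ with $h(e_\ell)=1$ and $\nabla h(e_\ell)=r_\ell U\nu_\ell$. Put
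$$
z^p=-\tau(U^{\top})^{-1}p,\qquad z^\ell=e_\ell-\tau(U^{\top})^{-1}o_\ell.
$$
Then $h(z^\ell-z^p)=1+\tau r_\ell\,\nu_\ell\cdot(p-o_\ell)+o(\tau)$. Fix $\tau>0$ so small that every $d=z^\ell-z^p$ lies in $\mathcal C$, with $h(d)<1$ if $p$ is below $\ell$ and $h(d)>1$ otherwise. Next fix $\eta$ so small that all the vectors $a(z^p)$ and $b(z^\ell)$ have increasing entries and satisfy \eqref{eq:h}. Let $a^p$ and $b^\ell$ be these vectors minus their means. The first three partial sums of $b^\ell-a^p$ are
$$
-\sqrt\eta-\tfrac\eta4(d_1+d_2),\qquad-\tfrac\eta2(d_1+d_2),\qquad\tfrac\eta4(d_1-3d_2).
$$
They are negative, so $a^p\prec b^\ell$.

If $n>4$, append the same large entry to all the vectors, subtract the common mean, and repeat until they have $n$ entries. This preserves majorization and, by Lemma~\ref{lem:extend}, both conclusions in \eqref{eq:h}. By Lemma~\ref{lem:transfer}, the vectors $\lambda^p=1+\eps a^p$ and $\theta^\ell=1+\eps b^\ell$ realize the configuration for all small $\eps>0$. Lemma~\ref{lem:count} completes the proof.
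\end{proof}

Together with the two-component case, Theorems~\ref{thm:star3}, \ref{thm:star4}, \ref{thm:convex3} and~\ref{thm:convex4} give the exact threshold.

\begin{corollary}
Let $n\geq2$. Each of the orders $\ls$ and $\lc$ is decided by finitely many comparisons on $\Lambda_n^2$ if and only if $n\leq3$. The same is true on the majorized pairs.
\end{corollary}

\begin{remark}
The negative results concern exact criteria, and do not exclude useful sufficient conditions. They show that, for $n\geq4$, a sufficient condition built from finitely many comparisons always misses some majorized pair that is ordered. Likewise, a necessary condition of this kind always accepts some majorized pair that is not ordered.
\end{remark}

\begin{remark}[An open problem]
The criterion in Part 1 of Theorem~\ref{thm:convex3} is not explicit for $n=3$. Part 2 shows that the set $\{r\geq1:X_{(1,1,r)}\lc X_\theta\}$ can be disconnected, and we do not know the largest possible number of its components. We also do not know whether Theorem~\ref{thm:analytic} holds for the convex transform order.
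\end{remark}

\end{document}
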